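# An Exponential Gain in Sample Complexity from Data Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the data distribution is invariant, data augmentation does not increase the Rademacher complexity of a loss class. We ask how large the decrease is for linear classifiers on $\mathbb R^d$. Augmenting by coordinate permutations lowers the worst-case complexity from order $\sqrt{d/n}$ to exactly order $\sqrt{\log d/n}$, with no margin, norm or moment condition. More generally, for every finite reflection group, $d$ is replaced by the expected dimension of the fixed space of a random group element. As a result, augmented empirical risk minimization is minimax optimal, and all one-dimensional marginals of an exchangeable vector can be estimated to accuracy $\varepsilon$ from $O(\log d/\varepsilon^2)$ observations. At fixed accuracy, the logarithmic dependence extends to point clouds and to ReLU networks with a fixed number of units.

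**Keywords:** Data Augmentation, Exchangeability, Rademacher Complexity, Reflection Groups, Weight Sharing

## 1 Introduction

Many learning problems have inputs whose order carries no information, such as the points of a point cloud or replicated measurements on one subject. A simple way to use this symmetry is to train an ordinary model on randomly permuted copies of the data.

Chen, Dobriban and Lee (2020) identified this kind of training with averaging the loss over group orbits. They proved that the average has no larger Rademacher complexity than the original loss. Their inequality comes from convexity, so it does not say how much is gained. They computed the gain in smooth parametric models whose optimal predictor is invariant.

Classification under the 0–1 loss is different. The best linear classifier for an invariant distribution need not be invariant, and the averaged classifiers are still indexed by a $d$-dimensional set of weights. It is natural to guess that about $d$ observations remain necessary. We show that this guess is correct for circular shifts, but that for permutations the answer is $\log d$.

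Our results are the following.

1. For every finite reflection group $G$, we determine the worst-case Rademacher complexity of augmented halfspaces up to absolute constants. The effective dimension is $\kappa=\mathbb E_g\dim\operatorname{Fix}(g)$. For permutations, this is the expected number of cycles (Section 4.1).
2. Augmented empirical risk minimization (ERM) attains the minimax excess risk $\sqrt{\kappa/n}$, whereas plain ERM can have excess risk $\sqrt{d/n}$. The rate $\sqrt{\kappa/n}$ is also optimal for estimating all linear marginals at once (Section 4.2). About $d/\kappa$ random copies of each observation suffice (Section 4.3).
3. We compare several familiar groups (Section 5), and allow the invariance to be approximate (Section 6).
4. Permutations of vector-valued coordinates do not form a reflection group. For them we prove a weight-sharing theorem: every halfspace is close, on all orbits simultaneously, to one with $O(\log d)$ distinct weights. This gives sample complexity $\Theta(\log d)$ for networks of fixed size at fixed accuracy (Section 7).

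## 2 Some related work

**Statistical gains from invariance.** Lyle et al. (2020) give general comparisons between augmented and plain training. The gain has been quantified for linear and kernel methods (Elesedy and Zaidi, 2021; Mei et al., 2021; Bietti et al., 2021; Tahmasebi and Jegelka, 2023), and for projection estimators with partial augmentation (Tahmasebi et al., 2026). In that quantitative work, averaging projects a linear space of functions onto its invariant part. Halfspaces have no such structure, and we know of no earlier distribution-free bound below $\sqrt{d/n}$ for their averages. Averaging a model over permutations is also called Janossy pooling (Murphy et al., 2019).

**Learning theory under symmetry.** Shao et al. (2022) characterize PAC learning when the labels are invariant but the input distribution need not be. Their agnostic complexity measure, the VC dimension across orbits, equals $d+1$ for halfspaces and any finite linear group. Our gain therefore depends on invariance in distribution. Farrell et al. (2022) extend the counting theorem of Cover (1965) to linear readouts that label whole orbits consistently. We impose no such consistency.

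**Weyl chambers.** Our main external tool is the formula of Kabluchko, Vysotsky and Zaporozhets (2017) for the number of chambers met by a subspace. They used it to study convex hulls of random walks; see also Klivans and Swartz (2011). The number $\kappa$ is the statistical dimension of a chamber in the sense of Amelunxen et al. (2014). For permutations, it also governs isotonic regression with exchangeable noise (Soloff et al., 2019).

**Permutation statistics.** Anti-concentration for random permutations has recently been studied by Berger et al. (2026) and Hunter et al. (2026). We only need a basic estimate of this kind, which we derive from Esseen (1968). Treating large and small terms separately is familiar from the approximation of Boolean threshold functions (Servedio, 2007). Here a single approximation has to work for every input distribution.

## 3 Setting

### 3.1 ERM

Let $G$ be a compact group of orthogonal $d\times d$ matrices, and let $g$ be uniform on $G$. The orbit average of a function $f$ is $\bar f(x)=\mathbb E_g f(gx)$, and $\bar{\mathcal F}=\{\bar f:f\in\mathcal F\}$. We study the class $\mathcal H$ of halfspaces
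$$h_{w,b}(x)=\mathbf 1\{\langle w,x\rangle>b\},\qquad w\in\mathbb R^d,\ b\in\mathbb R .$$

We observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times\{0,1\}$. *Exact invariance* means that $(gX,Y)=_d(X,Y)$ for every $g\in G$. The risk of a classifier is $R(h)=\mathbb P(h(X)\ne Y)$. Plain ERM minimizes the training error over $\mathcal H$. The augmented ERM $\hat h_G$ is any measurable minimizer over $\mathcal H$ of
$$\bar R_n(h)=\frac1n\sum_{i=1}^n\mathbb P_g\big(h(gX_i)\neq Y_i\big)=\frac1n\sum_{i=1}^n\big[Y_i+(1-2Y_i)\bar h(X_i)\big].$$

With independent uniform signs $\xi_i$, the worst-case Rademacher complexity of a class is
$$\mathfrak R_n(\mathcal F)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\xi_if(x_i)\Big| .$$
The letters $c,C$ and the relation $\asymp$ refer to positive absolute constants, unless a dependence is displayed.

### 3.2 Reflection groups

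A *finite reflection group* is a finite group generated by reflections in hyperplanes through the origin. We use the following standard facts (Humphreys, 1990).

The reflecting hyperplanes cut $\mathbb R^d$ into $|G|$ open convex cones, called *chambers*. The group permutes them simply transitively, and the closure of a chamber meets every orbit. The group has *degrees* $\nu_1,\dots,\nu_d$, where each fixed direction contributes a degree 1, and
$$\sum_{g\in G}t^{\dim\operatorname{Fix}(g)}=\prod_{i=1}^d(t+\nu_i-1),\qquad \operatorname{Fix}(g)=\{x:gx=x\}.$$
We define
$$\kappa=\mathbb E_g\dim\operatorname{Fix}(g)=\sum_{i=1}^d\frac1{\nu_i}.$$
Some degree is at most 2, so $\kappa\ge1/2$.

For the group $S_d$ of coordinate permutations, one chamber is $\{w_1<\dots<w_d\}$, and $\kappa$ is the harmonic number $H_d=1+\frac12+\dots+\frac1d$.

## 4 Theoretical results under exact invariance

Throughout this section, $G$ is a finite reflection group.

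### 4.1 Effect of orbit averaging

Fix a chamber, and let $\mathcal H_+$ consist of the halfspaces whose normal $w$ lies in its closure. Replacing $w$ by $gw$ does not change $\bar h_{w,b}$, so $\bar{\mathcal H}=\bar{\mathcal H}_+$.

The class $\mathcal H_+$ still has VC dimension of order $d$. However, it realizes few labelings of a sample from an invariant distribution.

**Lemma 1 (Counting lemma).** *Let $Z_1,\dots,Z_m$ be independent draws from any $G$-invariant distribution. Then*
$$\mathbb E\,\big|\{(h(Z_1),\dots,h(Z_m)):h\in\mathcal H_+\}\big|\le 2\exp\big(2\sqrt{(\kappa+1)m}\big).$$

*Proof.* See Appendix A.1. ∎

This leads to our main result.

**Theorem 2 (Rademacher complexity of augmented halfspaces).** *For all $d,n\ge1$,*
$$\mathfrak R_n(\mathcal H)\asymp\min\{1,\sqrt{d/n}\}\qquad\text{(classical)},$$
$$\mathfrak R_n(\bar{\mathcal H})\asymp\min\{1,\sqrt{\kappa/n}\}\qquad\text{(with augmentation)}.$$

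*Proof.* See Appendix A.2 for the upper bound and Appendix A.3 for the lower bound. ∎

**Interpretation.** Averaging helps in two ways. First, it lets us sort the weights and regard the inputs as randomly permuted, so that Lemma 1 applies. A union bound would then give only the rate $(\kappa/n)^{1/4}$. Second, it turns each classifier into a real-valued function. We show that at most $C\kappa/t$ points can be shattered by these functions with gap $t$, and this gives the sharp rate.

**Other losses.** A monotone function with values in $[0,1]$ is a mixture of indicators of half-lines. Hence the upper bound also holds for any loss $\ell(\langle w,x\rangle-b,y)\in[0,1]$ that is monotone in its first argument for each $y\in\{0,1\}$. An example is least squares classification with a sigmoid link.

For the same reason, consider the orbit averages of two-layer networks with a monotone $[0,1]$-valued activation and output weights of $\ell_1$ norm at most $B$. They have complexity at most $CB\sqrt{\kappa/n}$, whatever the width and the first-layer weights.

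### 4.2 Implications for estimation

**Theorem 3 (Augmented ERM is minimax optimal).**

1. *Under exact invariance, with probability at least $1-\delta$,*
$$R(\hat h_G)-\inf_{\mathcal H}R\le C\sqrt{\frac{\kappa+\log(1/\delta)}n}.$$
2. *Let $\hat h$ be any learning rule, possibly randomized and with values outside $\mathcal H$. There is an exactly invariant distribution for which*
$$\mathbb ER(\hat h)-\inf_{\mathcal H}R\ge c\min\{1,\sqrt{\kappa/n}\}.$$
3. *If $G=S_d$ and $n\ge d$, there is an exactly invariant distribution for which every plain ERM has expected excess risk at least $c\sqrt{d/n}$.*

*Proof.* See Appendix A.4. ∎

Restricting ERM to invariant weight vectors does not achieve part 1. Let $Y$ be a fair coin. Let $X=0$ when $Y=0$, and let $X$ be a random permutation of $(1,-1,0,\dots,0)$ when $Y=1$. Every halfspace with constant weights has risk $1/2$. Distinct weights and $b=0$ give risk $1/4$.

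Chen, Dobriban and Lee (2020, Section 8.2) suggest using augmentation to estimate a marginal of spherically invariant data. Under rotations, all directions have the same marginal. An exchangeable vector has a different marginal in almost every direction, but these can still be estimated together.

**Theorem 4 (Uniform estimation of all linear marginals).** *Let $X$ have a $G$-invariant distribution. With probability at least $1-\delta$,*
$$\sup_{w\in\mathbb R^d,\ t\in\mathbb R}\Big|\frac1n\sum_{i=1}^n\mathbb P_g(\langle w,gX_i\rangle\le t)-\mathbb P(\langle w,X\rangle\le t)\Big|\le C\sqrt{\frac\kappa n}+\sqrt{\frac{\log(1/\delta)}{2n}} .$$
*Every estimator of these probabilities has expected uniform error at least $c\min\{1,\sqrt{\kappa/n}\}$ for some invariant distribution.*

*Proof.* See Appendix A.4. ∎

### 4.3 Finitely many augmentations

It is not necessary to sum over the whole group. Suppose that each observation is replaced by $m$ independently transformed copies. Given the data, the $nm$ copies are independent. Symmetrization and the classical half of Theorem 2 then bound the additional expected uniform error by $C\sqrt{d/(nm)}$. So the rates of Theorems 3 and 4 hold in expectation once $m\ge d/\kappa$.

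For $S_d$ with $d\ge2$, this additional term is sharp in Theorem 4. If $X$ is uniform on the standard basis, the copies are $nm$ independent uniform draws from $d$ atoms. Halfspaces shatter these atoms. The uniform error is therefore the total variation error, whose expectation has order $\min\{1,\sqrt{d/(nm)}\}$.

## 5 Examples

The table lists a number $D$ for which $\mathfrak R_n(\bar{\mathcal H})\asymp\min\{1,\sqrt{D/n}\}$.

| Group acting on $\mathbb R^d$ | Order | $D$ |
|---|---|---|
| Circular shifts | $d$ | $d$ |
| Sign changes | $2^d$ | $d/2$ |
| Permutations within blocks of sizes $d_1,\dots,d_s$ | $\prod_a d_a!$ | $\sum_aH_{d_a}$ |
| All permutations | $d!$ | $H_d$ |
| Signed permutations | $2^dd!$ | $H_d/2$ |
| All orthogonal matrices | $\infty$ | $1$ |

The four middle rows are instances of Theorem 2.

**Circular shifts.** The real Fourier basis splits $\mathbb R^d$ into $\lfloor d/2\rfloor+1$ orthogonal invariant subspaces. Appendix A.3 turns this decomposition into the lower bound. The upper bound is $\mathfrak R_n(\bar{\mathcal H})\le\mathfrak R_n(\mathcal H)$. Thus shifts gain only a constant factor in the worst case.

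**Orthogonal matrices.** Each $\bar h$ is a monotone function of $\|x\|$, and hence a mixture of one-dimensional thresholds. This gives the upper bound. The constant function 1 gives the lower bound.

## 6 Extension to approximate invariance

Theorem 2 holds for every sample. Invariance is needed only to identify the mean of $\bar R_n$ with $R$, so a failure of invariance adds a bias term.

**Proposition 5 (Excess risk under approximate invariance).** *For any finite reflection group and any distribution of $(X,Y)$, with probability at least $1-\delta$,*
$$R(\hat h_G)-\inf_{\mathcal H}R\le C\sqrt{\frac{\kappa+\log(1/\delta)}n}+2\,\mathbb E_g\operatorname{TV}\big((gX,Y),(X,Y)\big).$$

*Proof.* See Appendix A.4. ∎

## 7 A case study on point clouds and neural nets

The results above have two limitations. Each permuted coordinate is a scalar, and the classifier trained by ERM has a single neuron. Removing either one leads to the action of $S_d$ on $(\mathbb R^k)^d$. For $k\ge2$ this action contains no reflections, so we need a different argument.

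Write $x=(x_1,\dots,x_d)$ with $x_j\in\mathbb R^k$, and $\langle w,x\rangle=\sum_j\langle w_j,x_j\rangle$. In this section, $g$ is a uniform permutation of the $d$ vectors.

**Theorem 6 (Weight sharing).** *Let $d\ge2$, $k\ge1$ and $0<\varepsilon<1$. There is a list of at most $C(k,\varepsilon)\log d$ block sizes, depending only on $(d,k,\varepsilon)$, with the following property. For every $w\in(\mathbb R^k)^d$, there is a partition of $\{1,\dots,d\}$ into blocks of these sizes such that*
$$\sup_{x\in(\mathbb R^k)^d,\ b\in\mathbb R}\ \mathbb P_g\big(h_{w,b}(gx)\ne h_{w',b}(gx)\big)\le\varepsilon ,$$
*where $w'_i$ is the mean of $w$ over the block containing $i$.*

*Proof.* See Appendix B. ∎

The approximation $w'$ does not depend on $x$ or $b$. It therefore works for all exchangeable input distributions at once.

Let $\mathcal F_N$ be the class of all Boolean functions of $N$ halfspaces on $(\mathbb R^k)^d$. A feedforward ReLU network with $U$ hidden units and a thresholded output belongs to $\mathcal F_N$ for $N=2^{U+1}$. Indeed, once the activation pattern of the earlier units is fixed, each unit applies one linear test.

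**Corollary 7 (Sample complexity of augmented networks).** *For $d\ge2$ and $0<\varepsilon<1$,*
$$\mathfrak R_n(\bar{\mathcal F}_N)\le\varepsilon+C(k,N,\varepsilon)\sqrt{\frac{\log d}n}.$$
*Under exact invariance, augmented ERM over $\mathcal F_N$ has expected excess risk at most $\varepsilon$ once $n\ge C'(k,N,\varepsilon)\log d$. For $\varepsilon<c$, every learning rule needs $n\ge c\log d/\varepsilon^2$ to give this guarantee for all invariant distributions.*

*Proof.* Given $f\in\mathcal F_N$, stack its $N$ normals into one element of $(\mathbb R^{kN})^d$, and apply Theorem 6 with accuracy $\varepsilon/N$. Each of the $N$ tests is obtained by placing the $x_j$ in the corresponding factor of $\mathbb R^{kN}$. A union bound gives $f'\in\mathcal F_N$ whose normals are constant on blocks and which satisfies $\sup_x|\bar f(x)-\overline{f'}(x)|\le\varepsilon$.

Permuting all normals together does not change $\overline{f'}$. So we may use one fixed partition, with $r\le C(kN,\varepsilon/N)\log d$ blocks, for every $f$. The resulting class $\mathcal F'$ consists of Boolean functions of $N$ halfspaces in dimension $kr$. By Sauer's lemma, its VC dimension is at most $C(N)kr$. By Jensen's inequality,
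$$\mathfrak R_n(\overline{\mathcal F'})\le\mathfrak R_n(\mathcal F')\le C\sqrt{C(N)kr/n}.$$
This proves the first claim. The second follows by symmetrization, as in Appendix A.4, with $\varepsilon/8$ in place of $\varepsilon$. The third follows from Theorem 3(2), because $\mathcal F_N$ contains the halfspaces of the first channel. ∎

The dependence on $d$ is sharp, but we do not claim this for the other parameters. Our constant grows at least exponentially in $kN$, and we have not proved the rate $\sqrt{\log d/n}$ without the additive $\varepsilon$.

## Appendix A. Proofs for reflection groups

### A.1 Proof of Lemma 1

We use three published facts.

- A family of subsets of a finite set shatters at least as many sets as it has members, counting the empty set (Pajor, 1985).
- Let a nonempty arrangement of linear hyperplanes in $\mathbb R^D$ have characteristic polynomial $\sum_i(-1)^{D-i}a_it^i$. A subspace of codimension $1\le j\le D-1$ in general position meets exactly $2(a_{j+1}+a_{j+3}+\cdots)$ of its open regions (Kabluchko et al., 2017, Section 3).
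- For the reflecting hyperplanes of a finite reflection group, $\sum_ia_it^i=\prod_i(t+\nu_i-1)$ (Orlik and Terao, 1992, Chapter 6).

Let $G$ act on $(w,b)\in\mathbb R^{d+1}$ by fixing $b$. This adds one degree equal to 1. The chambers of this action are the sets $\mathcal C\times\mathbb R$, where $\mathcal C$ is a chamber in $\mathbb R^d$. By the third fact, $a_i/|G|=\mathbb P(K=i)$, where $K$ is a sum of $d+1$ independent Bernoulli variables with total mean $\kappa+1$.

Let $\mathcal C$ be a uniformly random chamber. We claim that every subspace $E\subseteq\mathbb R^{d+1}$ of codimension $j$ satisfies
$$\mathbb P\big(E\cap(\mathcal C\times\mathbb R)\ne\emptyset\big)\le2\,\mathbb P(K\ge j)\le2\,\mathbb E\binom Kj\le\frac{2(\kappa+1)^j}{j!}.\tag{1}$$

Only the first inequality needs comment. It is trivial if $j=0$ or if $G$ is trivial. If $G$ is nontrivial and $j=d+1$, the left side is zero. In the remaining cases, move $E$ slightly into general position. Chambers are open, so the new subspace meets every chamber that $E$ met, and the second fact applies.

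Applying one uniform $g$ to all the $Z_i$ preserves their joint law. It is therefore enough to fix points $z_1,\dots,z_m$ and bound the expected number of labelings produced by normals in the closure of the random chamber $\mathcal C$.

Put $\tilde z_i=(z_i,-1)$. Each such labeling is produced by some $v=(w,b)\in\mathcal C\times\mathbb R$ with all $\langle v,\tilde z_i\rangle\ne0$. To find it, first increase $b$ slightly, and then move $w$ slightly into $\mathcal C$.

Suppose that these labelings shatter a nonempty index set $I$. The image of $\mathcal C\times\mathbb R$ under the map $v\mapsto(\langle v,\tilde z_i\rangle)_{i\in I}$ is convex and meets every open orthant of $\mathbb R^I$. It therefore lies in no closed halfspace whose boundary passes through the origin. Hence the map is onto and, by the separation theorem, the image contains the origin. The kernel of the map thus has codimension $|I|$ and meets $\mathcal C\times\mathbb R$.

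This kernel does not depend on $\mathcal C$. By Pajor's lemma and (1), the expected number of labelings is at most
$$\sum_{j=0}^m\binom mj\frac{2(\kappa+1)^j}{j!}\le2\sum_{j\ge0}\Big(\frac{y^j}{j!}\Big)^2\le2e^{2y},\qquad y=\sqrt{(\kappa+1)m}.\qquad∎$$

### A.2 Proof of the upper bound in Theorem 2

**Packing.** We use the random extraction argument of Dudley (1978). Let $\mu$ be invariant and $0<\varepsilon\le1$. Suppose that $h_1,\dots,h_M\in\mathcal H_+$ satisfy $\mu(h_a\ne h_{a'})\ge\varepsilon$ whenever $a\neq a'$.

Draw $m=\lceil\log(2M)/\varepsilon\rceil\le3\log(2M)/\varepsilon$ points from $\mu$. A given $h_a$ has the same labeling as some other $h_{a'}$ with probability at most $Me^{-\varepsilon m}\le1/2$. So the expected number of labelings is at least $M/2$, and Lemma 1 gives
$$\log(M/4)\le2\sqrt{3(\kappa+1)\log(2M)/\varepsilon}.$$
Since $\kappa\ge1/2$, it follows that
$$\log M\le C\kappa/\varepsilon.\tag{2}$$

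**Shattering.** A class *$t$-shatters* $x_1,\dots,x_m$ if there are levels $r_i$ with the following property. For every $\sigma\in\{0,1\}^m$, some $f$ in the class satisfies $f(x_i)\ge r_i+t$ when $\sigma_i=1$, and $f(x_i)\le r_i$ when $\sigma_i=0$. Let $v(t)$ be the largest such $m$ for $\bar{\mathcal H}$.

Take a $t$-shattered set of size $m$, with witnesses $\bar h_\sigma$, where $h_\sigma\in\mathcal H_+$. By the Gilbert–Varshamov bound, there are at least $e^{m/8}$ vectors $\sigma$ at pairwise Hamming distance at least $m/4$. Let $\mu$ be the law of $gx_i$, with $g$ and $i$ independent and uniform. This law is invariant. For any two of the chosen vectors,
$$\mu(h_\sigma\ne h_{\sigma'})\ge\frac1m\sum_i|\bar h_\sigma(x_i)-\bar h_{\sigma'}(x_i)|\ge\frac t4 .$$
By (2), $v(t)\le C\kappa/t$.

**Chaining.** Mendelson and Vershynin (2003, Theorem 1) prove the following. For a class bounded by 1, any probability measure and any $0<t<1$, the $L_2$ covering number at radius $t$ is at most $(2/t)^{Cv(ct)}$. Dudley's entropy integral now gives
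$$\mathfrak R_n(\bar{\mathcal H})\le\frac C{\sqrt n}\int_0^1\sqrt{\frac{\kappa\log(2/t)}t}\,dt\le C\sqrt{\frac\kappa n}.$$
The bound $\mathfrak R_n(\bar{\mathcal H})\le1$ is trivial. ∎

### A.3 Proof of the lower bound in Theorem 2

Call points $x_1,\dots,x_J$ *separated* if, for every $\sigma\in\{0,1\}^J$, there is a halfspace $h_\sigma=h_{w_\sigma,1}$ such that
$$\bar h_\sigma(x_j)\ge\tfrac18\ \text{ if }\sigma_j=1,\qquad\bar h_\sigma(x_j)\le\tfrac1{32}\ \text{ if }\sigma_j=0.$$

**Lemma 8 (Separated points).** *Let $G$ be a finite orthogonal group. If $\mathbb R^d$ is an orthogonal sum of $s$ nonzero invariant subspaces, there are $s$ separated points. If $G$ is a reflection group, there are at least $\max\{1,c\kappa\}$ separated points.*

*Proof.* It suffices to construct points and normals inside each summand. We can then add the normals, since different summands do not interact.

Each summand supplies one point. Take $x\ne0$ in it, and $u$ in it with $\langle u,gx\rangle\ne0$ for all $g$. A large multiple of $u$ or of $-u$ gives $\bar h(x)\ge1/2$, while $w=0$ gives $\bar h(x)=0$. This proves the first claim.

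A reflection group is a product of irreducible reflection groups acting on orthogonal summands, together with fixed lines. The number $\kappa$ is additive over these summands. One point is enough for a summand of dimension below $10^4$.

By the classification of irreducible reflection groups, every other summand has type $A_{r-1}$, $B_r$ or $D_r$ with $r\ge10^4$. These groups act on $\mathbb R^r$ by permutations, signed permutations, and signed permutations with an even number of sign changes, respectively. In type $A$, the summand is the hyperplane of vectors with sum zero. Each such summand contributes at most $1+\log r$ to $\kappa$. We construct $J=\lfloor\log_{100}r\rfloor-1\ge1$ points in it.

Choose disjoint sets $I_1,\dots,I_J\subseteq\{1,\dots,r-1\}$ with $|I_j|=\lceil r100^{-j}\rceil$, and put $\alpha_j=(4r)^j$. Let $w_\sigma$ equal $\sigma_j\alpha_j$ on $I_j$ and zero elsewhere, except that its last coordinate is chosen to make its sum zero. Let $x_j$ equal $2/\alpha_j$ on the first $100^j$ coordinates and zero elsewhere. In type $A$, we may project $x_j$ onto the summand without changing $\langle w_\sigma,gx_j\rangle$.

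Before this projection, the support $T$ of $gx_j$ is a uniform set of size $100^j\le r/100$. The signs on $T$ are all positive in type $A$, and are independent and uniform in types $B$ and $D$. The set $T$ meets $\{r\}\cup\bigcup_{i>j}I_i$ with probability at most $1/100+2/99<1/32$. Outside this event,
$$|\langle w_\sigma,gx_j\rangle-2\sigma_jZ|\le1/2,$$
where $Z$ is the sum of the signs on $T\cap I_j$. This proves the required bound when $\sigma_j=0$.

The set $T\cap I_j$ is nonempty with probability at least $1-e^{-1}$. Given this event, $Z\ge1$ with probability at least $1/4$. When $\sigma_j=1$, we therefore have
$$\bar h_\sigma(x_j)\ge\frac{1-e^{-1}}4-\frac1{32}>\frac18.\qquad∎$$

Now take $J$ separated points, discarding some if necessary so that $J\le n$. Form a sample of size $n$ in which each point occurs at least $\lfloor n/J\rfloor$ times. Let $Z_j$ be the sum of the Rademacher signs at $x_j$, and choose $\sigma_j=\mathbf 1\{Z_j>0\}$. Then
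$$n\,\mathfrak R_n(\bar{\mathcal H})\ge\sum_j\mathbb E\big[\tfrac18Z_j^+-\tfrac1{32}Z_j^-\big]=\tfrac3{64}\sum_j\mathbb E|Z_j|\ge c\sqrt{nJ}.$$
This proves the lower bound in Theorem 2, and also the lower bound for circular shifts. ∎

### A.4 Proofs of Theorems 3 and 4 and Proposition 5

**Upper bounds.** The factors $1-2Y_i$ can be absorbed into the Rademacher signs. Symmetrization therefore gives
$$\mathbb E\sup_h|\bar R_n(h)-\mathbb E\bar R_n(h)|\le2\mathfrak R_n(\bar{\mathcal H})+2/\sqrt n .$$
By McDiarmid's inequality, with probability at least $1-\delta$ the supremum exceeds its mean by at most $\sqrt{\log(1/\delta)/(2n)}$. Moreover,
$$|\mathbb E\bar R_n(h)-R(h)|\le\mathbb E_g\operatorname{TV}\big((gX,Y),(X,Y)\big).$$
The excess risk of $\hat h_G$ is at most $2\sup_h|\bar R_n(h)-R(h)|$. Together with Theorem 2, this proves Proposition 5 and Theorem 3(1). The same argument applied to $n^{-1}\sum_i\bar h(X_i)$ proves the upper bound in Theorem 4.

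**Theorem 3(2).** We use Assouad's method. Take $J$ separated points with $c\min\{\kappa,n\}\le J\le n$. Put $\gamma=\sqrt{J/n}/32$ and $\tau_j=2\sigma_j-1$.

Under $P_\sigma$, draw $j$ and $g$ uniformly, set $X=gx_j$, and let $Y=1$ with probability $(1+\gamma\tau_j)/2$. This distribution is invariant, and every classifier $h$ has risk
$$R_\sigma(h)=P_\sigma(Y=1)-\frac\gamma J\sum_j\tau_j\bar h(x_j).$$

Let $\sigma$ be uniform. Separation gives $\mathbb E[\tau_j\bar h_\sigma(x_j)]\ge3/64$.

If $\sigma$ and $\sigma'$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the two samples is at most $4n\gamma^2/J$. By Pinsker's inequality, their total variation distance is at most $1/16$. Hence every statistic $T\in[0,1]$ satisfies $\mathbb E[\tau_jT]\le2/64$. Applying this to $T=\mathbb E_g\hat h(gx_j)$ gives
$$\mathbb E\big[R_\sigma(\hat h)-R_\sigma(h_\sigma)\big]\ge\gamma/64.\tag{3}$$

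**Lower bound in Theorem 4.** Under $P_\sigma$, the vector $YX$ has an invariant law $\mu_\sigma$. Since $h_{\sigma'}(0)=0$,
$$R_\sigma(h_{\sigma'})=P_\sigma(Y=1)+\frac1J\sum_j\bar h_{\sigma'}(x_j)-2\int h_{\sigma'}\,d\mu_\sigma .$$
The first term does not depend on $\sigma'$, and the second is known. Suppose that the integrals are estimated with uniform error $\Delta$. Minimizing the estimated risk over $\sigma'$ gives a rule with $R_\sigma(\hat h)-R_\sigma(h_\sigma)\le4\Delta$. By (3), $\mathbb E\Delta\ge\gamma/256$.

**Theorem 3(3).** Let $X$ be uniform on the standard basis. Independently, let $Y=1$ with probability $(1+\gamma)/2$, where now $\gamma=\sqrt{d/n}/32$.

Halfspaces shatter the basis. So plain ERM predicts 0 at each basis vector where a strict majority of the observed labels are 0. Each such prediction adds $\gamma/d$ to the excess risk.

With fair labels, this event would have probability at least $(1-e^{-1})/4$ at a given basis vector. By Pinsker's inequality, biasing the labels at that vector changes the probability by at most $\gamma\sqrt{n/d}=1/32$. The expected excess risk is therefore at least $\gamma/8$. ∎

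## Appendix B. Proofs for point clouds

Write $\varphi(t)=\min\{1,t^2\}$. This function satisfies $\varphi(s+t)\le2\varphi(s)+2\varphi(t)$, and $\varphi(at)\le a^2\varphi(t)$ for $a\ge1$. Let $\pi$ be a uniform permutation of $\{1,\dots,d\}$.

### B.1 An anti-concentration bound

**Lemma 9.** *For $d\ge4$ and a real $d\times d$ array $(a_{ij})$, let*
$$W=d^{-3}\sum_{i,i',j,j'}\varphi(a_{ij}-a_{i'j}-a_{ij'}+a_{i'j'}).$$
*Then $\sup_b\mathbb P\big(|\sum_ja_{\pi(j)j}-b|\le1\big)\le C/\sqrt W$.*

*Proof.* We may assume $W\ge1$. The sum has the same law as $\sum_ta_{\alpha(t)\beta(t)}$, where $\alpha,\beta$ are independent uniform permutations.

For $p\le\lfloor d/2\rfloor$, let $c_p$ be the double difference of the array at rows $\alpha(2p-1),\alpha(2p)$ and columns $\beta(2p-1),\beta(2p)$. Exchange each of these pairs of rows independently with probability $1/2$. This preserves the law of the sum. Given $(\alpha,\beta)$, the new sum is a constant plus $\sum_p\xi_pc_p/2$, with independent uniform signs $\xi_p$.

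Put $Z=\sum_p\varphi(c_p)$. By the concentration-function inequality of Esseen (1968), such a sum of signs lies in a given interval of length 2 with probability at most $C/\sqrt Z$.

We have $\mathbb EZ\ge W/3$. For $p\ne p'$, the joint law of the indices defining $c_p$ and $c_{p'}$ has density at most
$$\Big(\frac{d(d-1)}{(d-2)(d-3)}\Big)^2\le1+\frac Cd$$
with respect to the product of the two marginal laws. Since $Z\le d/2$,
$$\operatorname{Var}Z\le\mathbb EZ+C(\mathbb EZ)^2/d\le C\,\mathbb EZ.$$
Chebyshev's inequality gives $\mathbb P(Z<\mathbb EZ/2)\le C/W$, and the lemma follows. ∎

### B.2 Proof of Theorem 6

We use the following consequence of the simplicial partition theorem (Matoušek, 1992). For every $\eta>0$ there is an integer $r(k,\eta)$ such that any finite family of points in $\mathbb R^k$ can be split into at most $r(k,\eta)$ parts with this property: for every hyperplane, the parts with points strictly on both sides contain at most a fraction $\eta/2$ of the family. Repeated points are allowed, as one sees by perturbing them and passing to a limit.

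For a sufficiently large absolute constant $C_0$, set
$$\Gamma=\frac{C_0(k+1)^3}{\varepsilon^2},\qquad\eta=\frac{\varepsilon}{48\Gamma},\qquad q=\Big\lceil\frac{4r(k,\eta)}\eta\Big\rceil .$$
Let $M$ be the smallest multiple of $k+1$ that is at least $\max\{q,\,12\Gamma(\Gamma+1)/\varepsilon\}$. If $d<3M$, singleton blocks prove the theorem. Assume from now on that $d\ge3M$.

For an index set $A$ and $u\in\mathbb R^k$, define the width
$$|u|_A=\max_{i,i'\in A}\langle w_i-w_{i'},u\rangle.$$

**Step 1: layers.** We repeatedly remove sets $\Delta$ of $k+1$ indices. At each stage, choose the vertices of a simplex of maximal volume among the remaining points $w_i$, with volume measured in their affine hull. If this gives fewer than $k+1$ indices, add arbitrary remaining ones.

By Cramer's rule and maximality, every remaining point has barycentric coordinates in $[-1,1]$ with respect to this simplex. Hence any set $A$ of indices that remain when $\Delta$ is chosen satisfies
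$$|u|_A\le(k+1)|u|_\Delta\qquad\text{for all }u.$$

Let $s\ge1$ be the largest integer with $(2^{s+1}-1)M\le d$. In order of removal, form layers $L_0,\dots,L_{s-1}$ with $|L_l|=2^lM$. Put all other indices in $L_s$. Then $M\le|L_l|\le6|L_{l-1}|$ for $l\ge1$. We abbreviate $|u|_{L_l}$ to $|u|_l$.

The layer $L_{l-1}$ consists of at least $|L_l|/(6(k+1))$ sets $\Delta$. For each of them, and for any index $i'$,
$$\varphi(|u|_l)\le(k+1)^2\varphi(|u|_\Delta)\le2(k+1)^2\sum_{i\in\Delta}\varphi(\langle w_i-w_{i'},u\rangle).$$
Summing over $\Delta$ and $l$ gives, for all $u$ and $i'$,
$$\sum_{l\ge1}|L_l|\,\varphi(|u|_l)\le12(k+1)^3\sum_{i=1}^d\varphi(\langle w_i-w_{i'},u\rangle).\tag{4}$$

**Step 2: blocks.** The indices in $L_0$ are singleton blocks. For $l\ge1$, apply the partition theorem to $(w_i)_{i\in L_l}$. List the indices part by part, and cut the list into $q$ consecutive blocks whose sizes differ by at most one.

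There are $M+qs\le C(k,\varepsilon)\log d$ blocks in all, and their sizes do not depend on $w$. In $L_l$, at most $r(k,\eta)$ blocks meet more than one part. Together these contain at most $2r(k,\eta)|L_l|/q\le\eta|L_l|/2$ indices.

Let $I_i(u)$ be the smallest interval containing $\langle w_{i'},u\rangle$ for all $i'$ in the block of $i$. It contains both $\langle w_i,u\rangle$ and $\langle w_i',u\rangle$. By construction, any real number is interior to $I_i(u)$ for at most $\eta|L_l|$ indices $i\in L_l$. Integrating over an interval $Q$ gives
$$\frac1{|L_l|}\sum_{i\in L_l}\operatorname{length}\big(I_i(u)\cap Q\big)\le\eta\operatorname{length}(Q).\tag{5}$$

**Step 3: choice of scale.** Fix $x$ and $b$, and put
$$S=\sum_j\langle w_{\pi(j)},x_j\rangle,\qquad S'=\sum_j\langle w'_{\pi(j)},x_j\rangle.$$
We must bound the probability that $\mathbf 1\{S>b\}\ne\mathbf 1\{S'>b\}$. For $\lambda>0$, define
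$$V(\lambda)=d^{-2}\sum_{j,j'}\sum_{l\ge1}|L_l|\,\varphi\big(|x_j-x_{j'}|_l/\lambda\big).$$
Average (4) over $i'$, and apply Lemma 9 to $a_{ij}=\langle w_i,x_j\rangle/\lambda$. This gives
$$\mathbb P(|S-b|\le\lambda)\le C(k+1)^{3/2}/\sqrt{V(\lambda)}.$$

The function $V$ is continuous and tends to zero as $\lambda\to\infty$. If it takes the value $\Gamma$, choose $\lambda$ with $V(\lambda)=\Gamma$.

Otherwise $V<\Gamma$ everywhere. In that case, increase $b$ slightly, so that neither indicator changes and $b$ is not a value of $S$. Then choose $\lambda$ so small that $|S-b|>\lambda$ always.

Rescale $x$ and $b$ so that $\lambda=1$. In both cases,
$$V(1)\le\Gamma,\qquad\mathbb P(|S-b|\le1)\le\varepsilon/3 .$$

Write $p_l=|L_l|/d$. Since $V(1)\le\Gamma$, some index $j'$ satisfies $\sum_{l\ge1}\sum_jp_l\varphi(|x_j-x_{j'}|_l)\le\Gamma$. Subtract this $x_{j'}$ from every $x_j$. Because $\sum_iw_i=\sum_iw_i'$, this shifts $S$ and $S'$ by the same constant, which we absorb into $b$. We may thus assume that
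$$\sum_{l\ge1}\sum_jp_l\,\varphi(|x_j|_l)\le\Gamma.\tag{6}$$

For $l\ge1$, call the pair $(l,j)$ *large* if $|x_j|_l>1$, and *small* otherwise. Put $e_{ij}=\langle w_i-w_i',x_j\rangle$, which vanishes for $i\in L_0$. Then $S-S'=\sum_je_{\pi(j)j}$. Split this sum as $D_{\rm small}+D_{\rm large}$, classifying term $j$ by the pair $(l,j)$ for which $\pi(j)\in L_l$.

**Step 4: small terms.** For each pair $(l,j)$, we have $\sum_{i\in L_l}e_{ij}=0$. Hence $\mathbb ED_{\rm small}=0$.

For $i\in L_l$, we have $|e_{ij}|\le\operatorname{length}(I_i(x_j))$, and all these intervals lie in one interval of length $|x_j|_l$. So (5) gives
$$\sum_{i\in L_l}e_{ij}^2\le\eta|L_l|\,|x_j|_l^2.$$
By the variance formula of Hoeffding (1951), any array satisfies $\operatorname{Var}\sum_ja_{\pi(j)j}\le(d-1)^{-1}\sum_{i,j}a_{ij}^2$. With (6), this gives $\operatorname{Var}D_{\rm small}\le2\eta\Gamma$. Therefore
$$\mathbb P(|D_{\rm small}|>1/2)\le8\eta\Gamma.$$

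**Step 5: large terms.** Let $S_j$ be $S$ minus those terms of $D_{\rm large}$ whose index is at most $j$. Thus $S_0=S$ and $S_d=S'+D_{\rm small}$. Let $\Lambda_j$ be the length of the part of the segment between $S_{j-1}$ and $S_j$ that lies in $[b-1,b+1]$.

Suppose that the two indicators differ, that $|S-b|>1$, and that $|D_{\rm small}|\le1/2$. Then the path $S_0,\dots,S_d$ traverses either $[b+\frac12,b+1]$ or $[b-1,b-\frac12]$. Hence $\sum_j\Lambda_j\ge1/2$. It remains to bound the mean of this sum.

Fix a large pair $(l,j)$, and condition on $\pi(j)\in L_l$. Independently choose $i$ uniformly from $L_l$. Put $j^*=\pi^{-1}(i)$, and obtain $\pi^*$ from $\pi$ by exchanging its values at $j$ and $j^*$. The map $(\pi,i)\mapsto(\pi^*,\pi(j))$ is an involution, so $\pi^*$ has the same conditional law as $\pi$.

Let
$$T(\pi)=S_{j-1}(\pi)-\langle w_{\pi(j)},x_j\rangle$$
be the contribution of the indices other than $j$. The segment that defines $\Lambda_j(\pi^*)$ lies in $T(\pi^*)+I_i(x_j)$.

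If $(l,j^*)$ is small, the exchange alters only the term $j^*$ of $T$. This term uses the original weights under both permutations, so $|T(\pi^*)-T(\pi)|\le|x_{j^*}|_l\le1$. Consequently,
$$\Lambda_j(\pi^*)\le\operatorname{length}\big(I_i(x_j)\cap[b-T(\pi)-2,\ b-T(\pi)+2]\big)+2\cdot\mathbf 1\{(l,j^*)\text{ is large}\}.$$

Given $\pi$, the first term has mean at most $4\eta$, by (5).

For the second term, $j^*$ equals $j$ with probability $1/|L_l|$, and equals any other fixed index with probability at most $1/d$. By (6), at most $\Gamma/p_l$ indices form a large pair with $l$. So the second term has mean at most $2(1+\Gamma)/|L_l|\le2(1+\Gamma)/M$.

The conditioning event has probability $p_l$. By (6), the sum of $p_l$ over all large pairs is at most $\Gamma$. Since $\Lambda_j=0$ unless term $j$ is large,
$$\mathbb E\sum_j\Lambda_j\le4\eta\Gamma+\frac{2\Gamma(\Gamma+1)}M .$$

Combining Steps 3–5 with Markov's inequality gives
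$$\mathbb P\big(\mathbf 1\{S>b\}\ne\mathbf 1\{S'>b\}\big)\le\frac\varepsilon3+16\eta\Gamma+\frac{4\Gamma(\Gamma+1)}M\le\varepsilon.\qquad∎$$

## References

- D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 2014.
- A. Berger, R. Berkowitz, P. Devlin and V. Vu. Anti-concentration with respect to random permutations. arXiv:2601.04384, 2026.
- A. Bietti, L. Venturi and J. Bruna. On the sample complexity of learning under geometric stability. *NeurIPS*, 2021.
- S. Chen, E. Dobriban and J. H. Lee. A group-theoretic framework for data augmentation. *JMLR*, 21, 2020.
- T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 1965.
- R. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 1978.
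- B. Elesedy and S. Zaidi. Provably strict generalisation benefit for equivariant models. *ICML*, 2021.
- C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1968.
- M. Farrell, B. Bordelon, S. Trivedi and C. Pehlevan. Capacity of group-invariant linear readouts from equivariant representations. *ICLR*, 2022.
- W. Hoeffding. A combinatorial central limit theorem. *Annals of Mathematical Statistics*, 1951.
- J. Humphreys. *Reflection Groups and Coxeter Groups*. Cambridge University Press, 1990.
- Z. Hunter, C. Pohoata and D. G. Zhu. A Halász-type theorem for permutation anticoncentration. arXiv:2601.06019, 2026.
- Z. Kabluchko, V. Vysotsky and D. Zaporozhets. Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. *Geometric and Functional Analysis*, 2017. arXiv:1510.04073.
- C. Klivans and E. Swartz. Projection volumes of hyperplane arrangements. *Discrete & Computational Geometry*, 2011.
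- C. Lyle, M. van der Wilk, M. Kwiatkowska, Y. Gal and B. Bloem-Reddy. On the benefits of invariance in neural networks. arXiv:2005.00178, 2020.
- J. Matoušek. Efficient partition trees. *Discrete & Computational Geometry*, 1992.
- S. Mei, T. Misiakiewicz and A. Montanari. Learning with invariances in random features and kernel models. *COLT*, 2021.
- S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 2003.
- R. Murphy, B. Srinivasan, V. Rao and B. Ribeiro. Janossy pooling: learning deep permutation-invariant functions for variable-size inputs. *ICLR*, 2019.
- P. Orlik and H. Terao. *Arrangements of Hyperplanes*. Springer, 1992.
- A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.
- R. Servedio. Every linear threshold function has a low-weight approximator. *Computational Complexity*, 2007.
- H. Shao, O. Montasser and A. Blum. A theory of PAC learnability under transformation invariances. *NeurIPS*, 2022.
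- J. Soloff, A. Guntuboyina and J. Pitman. Distribution-free properties of isotonic regression. *Electronic Journal of Statistics*, 2019.
- B. Tahmasebi and S. Jegelka. The exact sample complexity gain from invariances for kernel regression. *NeurIPS*, 2023.
- B. Tahmasebi, M. Weber and S. Jegelka. Data augmentation: a Fourier analysis perspective. arXiv:2606.24418, 2026.
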